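# More Demand Can Mean Less Chaos: Topological Entropy of Follow-the-Regularized-Leader in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-Regularized-Leader (FoReL) with a steep symmetric convex regularizer has positive topological entropy in every asymmetric linear congestion game with two links, once the demand is large. We determine how far this statement can be improved. If the equilibrium flow is $p/q$ in lowest terms, then for all large demands the entropy is at least $\log\lambda_{q-1}$, where $\lambda_m$ is the positive root of $\lambda^m=\lambda^{m-1}+\dots+1$. If the flow is irrational, the lower limit of the entropy is at least $\log 2$. Both bounds are exact for *tame* regularizers, which include the Shannon, Tsallis and Rényi regularizers and the log-barrier. We then show that chaos need not grow with the demand. For every tame regularizer and a residual set of equilibrium flows, the entropy falls at arbitrarily large demands. For Multiplicative Weights Update this happens for almost every equilibrium flow. Finally, we construct a non-tame regularizer for which it happens in every asymmetric game.

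## 1. Introduction

We study a population of agents who repeatedly choose between two links with linear costs, and who learn by Follow-the-Regularized-Leader (FoReL) with a fixed learning rate. The dynamics is an interval map $f_{a,b}$, where $a$ is proportional to the total demand and $b$ is the equilibrium flow.

Chaos in such games was first found for Multiplicative Weights Update (MWU) [14, 6, 7]. Bielawski, Chotibut, Falniowski, Kosiorowski, Misiurewicz and Piliouras [1] extended it to all steep symmetric convex regularizers. For $b\ne1/2$ and large $a$ they found an orbit of period 3, which forces the topological entropy to be at least $\log\frac{1+\sqrt5}2$. For $b=1/2$ there is no chaos. Their experiments [1, Section 8] also show chaotic attractors that collapse as the demand grows. Later work on MWU concerns typical orbits: for $b=p/q$ and large $a$, almost all of them converge to a cycle of period $q$ [2], and natural invariant measures are studied in [3].

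These results leave the amount of chaos undetermined. *How large is the entropy when the demand is large? Does more demand eventually mean more chaos, or can the reversals seen in [1] lower the entropy itself?*

**Our model & results.** We use the model of [1] and write $h(a,b)$ for the topological entropy of $f_{a,b}$. Let $\lambda_m$ be the positive solution of $\lambda^{-1}+\dots+\lambda^{-m}=1$. Thus $\lambda_1=1$, $\lambda_2\approx1.618$, $\lambda_3\approx1.839$, and $\lambda_m\nearrow2$. Put
$$
H(b)=\begin{cases}\log\lambda_{q-1}, & b=p/q\text{ in lowest terms},\\ \log 2, & b\text{ irrational}.\end{cases}
$$

For every steep symmetric convex regularizer we prove that $\liminf_{a\to\infty}h(a,b)\ge H(b)$ (Section 4). This cannot be improved for any $b$. For *tame* regularizers, a class that contains all four families in [1, Table 1], the entropy converges to $H(b)$. For rational $b$ it equals $H(b)$ for all large $a$ (Section 5). So the dichotomy of [1] is the beginning of a hierarchy indexed by the denominator of the equilibrium. The symmetric game is the case $q=2$, and the bound given by period 3 is exact for $q=3$.

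Our main result is that the approach to this limit is typically not monotone. We say that the entropy *falls infinitely often* in the game $b$ if for every $A$ there are $A<a^-<a^+$ with
$$h(a^+,b)<h(a^-,b).$$
We prove that this happens

- for every tame regularizer and a residual set of $b$ (Section 6.2);
- for MWU and Lebesgue almost every $b$ (Section 6.3);
- for one explicit non-tame regularizer and every $b\neq1/2$ (Section 7).

In the last example the entropy tends to $\log2$ for every $b\ne1/2$, so tameness cannot be dropped from the exact formula. To our knowledge, neither the limit of the entropy nor its failure to be monotone was known, even for MWU.

Several ideas come from earlier work. The description of the map as a perturbed circle rotation, and the behavior of the turning points for rational $b$, are from [2]. That two turning points can reverse the direction of bifurcations is the *antimonotonicity* of Dawson, Grebogi, Yorke, Kan and Koçak [8]. Antimonotonicity alone does not lower the entropy, because the destroyed orbits may be outweighed by newly created ones [13, Appendix C]. We therefore hold the itinerary of one turning point fixed while the other moves, as is done along the "bones" of Milnor and Tresser [13].

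Failures of monotonicity of entropy are known for polynomials as a function of one critical value [5], and for real quadratic rational maps [10]. The latter maps also have entropy at most $\log2$ [9], and the numbers $\log\lambda_{q-1}$ occur in [10] as entropies of maps with the combinatorics of a rotation. Those results do not apply here, where the family is prescribed and only the demand varies.

## 2. Model

A continuum of agents of total mass $N$ uses two links. If a fraction $x$ takes the first link, the costs are $(1-b)Nx$ and $bN(1-x)$, where $b\in(0,1)$. The Nash equilibrium is $x=b$.

As in [1], $\mathbf{SSC}$ is the class of symmetric $C^2$ regularizers $R$ for which $r(x)=R(x,1-x)$ satisfies $r''>0$ and $r'(0^+)=-\infty$. For such $R$, the function $\Psi=-r'$ is a decreasing diffeomorphism of $(0,1)$ onto $\mathbb R$, and $\Psi(1-x)=-\Psi(x)$. FoReL with learning rate $\varepsilon$ is the map
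$$
f_{a,b}(x)=\Psi^{-1}\big(\Psi(x)+a(x-b)\big),\qquad a=N\varepsilon,
$$
extended to $[0,1]$ by fixing the endpoints [1, Section 3]. The flip $x\mapsto1-x$ conjugates $f_{a,b}$ to $f_{a,1-b}$. MWU is the case $\Psi(x)=\log\frac{1-x}x$.

**Definition 2.1.** A regularizer from $\mathbf{SSC}$ is *tame* if there is $K>0$ such that, on some interval $(0,x_0)$, the function $\Psi$ is $C^2$ and
$$\Psi''(x)>0,\qquad x|\Psi'(x)|\le K\Psi(x).$$

Convexity near zero is also assumed in [1, Theorem 7.3]. The second condition excludes barriers steeper than every power. The standard regularizers are tame (Appendix A).

Throughout, $\|y\|$ is the distance from $y$ to $\mathbb Z$.

## 3. The dynamics as a perturbed rotation

Let $\tau=\Psi^{-1}$, so that $\tau(-y)=1-\tau(y)$. In the coordinate $u=-\Psi(x)/a$ the map $f_{a,b}$ becomes
$$
F(u)=u+b-\tau(-au),\qquad F'(u)=1-a|\tau'(au)|=1-\frac a{|\Psi'(x)|}.\tag{1}
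$$
The equilibrium is the fixed point $u_*=-\Psi(b)/a$.

Put $\rho_b(u)=u+b$ for $u\le0$ and $\rho_b(u)=u+b-1$ for $u>0$. On $(b-1,b]$ this is the rotation by $b$. For $u\ne0$ we have
$$
F(u)=\rho_b(u)+\kappa(u),\qquad \kappa(u)=\operatorname{sgn}(u)\,\tau(a|u|).\tag{2}
$$

We call $F$ *bimodal* if there is $c>0$ such that $F'<0$ on $(-c,c)$ and $F'>0$ outside $[-c,c]$. Its laps are then
$$\mathsf L=(-\infty,-c],\qquad \mathsf M=[-c,c],\qquad \mathsf R=[c,\infty).$$
We call $\mathsf L$ and $\mathsf R$ the *outer* laps. If $\Psi'''<0$, then $|\Psi'|$ is strictly convex and symmetric, so $F$ is either monotone or bimodal.

**Lemma 3.1.** *Let the regularizer be tame, and let $a\to\infty$.*

i) *$F$ is bimodal, and $c$ is a $C^1$ function of $a$ alone. Moreover $c\to0$, $ac\to\infty$ and $\tau(ac)\le Kc$.*

ii) *For fixed $\eta>0$, uniformly in $|u|\ge\eta$, we have $\kappa(u)=o(\tau(ac))$ and $u(1-F'(u))=o(c)$.*

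*Proof.* Near zero $|\Psi'|$ has negative derivative, and it is unbounded because $\Psi$ is. So for large $a$ the equation $|\Psi'(x)|=a$ has exactly one solution $x_a$ in $(0,1/2]$. This solution is $C^1$ in $a$ and tends to $0$. By (1), $F$ is bimodal and $ac=\Psi(x_a)\to\infty$.

For large $y$ the function $|\tau'|$ is decreasing. Together with tameness this gives
$$
\tau(y)/K\le y|\tau'(y)|\le2\tau(y/2).
$$
At $y=ac$ the middle term equals $c$, which proves (i). The left inequality also shows that $y^{1/K}\tau(y)$ is nonincreasing. Hence $\tau(a\eta/2)\le(2c/\eta)^{1/K}\tau(ac)$. Both quantities in (ii) are at most $2\tau(a\eta/2)$ in absolute value. ∎

**Lemma 3.2.** *Let the regularizer be tame and let $p/q\in(0,1)$ be in lowest terms. The following hold as $a\to\infty$, uniformly in $|b-p/q|\le1/(4q^2)$.*

i) *$F(c)\in\mathsf L$, $F(-c)\in\mathsf R$, and $|F^j(\pm c)|\ge1/(2q)$ for $0<j<q$. For $2\le j<q$ the points $F^j(c)$ and $F^j(-c)$ lie in the same outer lap, which depends only on $j$ and $p/q$.*

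ii) *$F^q(\pm c)=qb-p\pm\big(c+\tau(ac)\big)+o(\tau(ac))$.*

*Proof.* By (2), $F(c)=b-1+o(1)$ and $F(-c)=b+o(1)$. By induction,
$$F^j(\pm c)=\zeta_j+j(b-p/q)+o(1),\qquad 2\le j\le q,$$
where $\zeta_j\in(p/q-1,p/q)$ is congruent to $jp/q$ modulo 1. Here $|\zeta_j|\ge1/q$ for $j<q$, and $\zeta_q=0$. This proves (i). For (ii), sum (2) along the orbit and apply Lemma 3.1(ii). ∎

## 4. A lower bound for every regularizer

We use a standard fact [4]. Suppose that a continuous interval map has pairwise disjoint closed intervals $J_k$, and draw an arrow $J_k\to J_l$ when the image of $J_k$ contains $J_l$. Then the entropy is at least the logarithm of the spectral radius of this graph.

**Lemma 4.1.** *Let $G$ be a continuous self-map of $[-\infty,\infty]$, and let $\beta\in(0,1)$, $\eta>0$, $m\ge1$. Suppose that $\|k\beta\|>(2m+2)\eta$ for $1\le k\le m$, and that $|G(u)-\rho_\beta(u)|\le\eta$ for $\eta\le|u|\le1$. Then $h(G)\ge\log\lambda_m$.*

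*Proof.* For $0\le k<m$ let $\xi_k\in(\beta-1,\beta)$ be congruent to $-k\beta$. These points are more than $(2m+2)\eta$ away from each other and from the endpoints $\beta-1$ and $\beta$. So the intervals
$$J_k=[\xi_k-(k+1)\eta,\ \xi_k+(k+1)\eta]$$
are disjoint and lie in $[\beta-1+2\eta,\beta-2\eta]$.

For $k\ge1$ we have $\rho_\beta(\xi_k)=\xi_{k-1}$, so $G(J_k)\supset J_{k-1}$. Since $G(-\eta)\ge\beta-2\eta$ and $G(\eta)\le\beta-1+2\eta$, the image of $J_0=[-\eta,\eta]$ contains every $J_k$. These arrows form a graph with exactly one first-return loop at $J_0$ of each length $1,\dots,m$. Its spectral radius is $\lambda_m$. ∎

**Theorem 4.2.** *For every regularizer from $\mathbf{SSC}$ and every $b\in(0,1)$,*
$$\liminf_{a\to\infty}h(a,b)\ge H(b).$$
*If $b$ is rational, then $h(a,b)\ge H(b)$ for all large $a$.*

*Proof.* Take $m=q-1$ if $b=p/q$ in lowest terms, and take any $m$ if $b$ is irrational. Choose $\eta>0$ with $\|kb\|>(2m+2)\eta$ for $1\le k\le m$. By (2), Lemma 4.1 applies to $F$ as soon as $\tau(a\eta)\le\eta$. ∎

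## 5. The lower bound is sharp

We use the following theorem of Parry [15] and of Milnor and Thurston [12]. If a continuous piecewise monotone interval map $f$ has entropy $\log\lambda>0$, then there is a continuous, nondecreasing, nonconstant function $\pi$ such that
$$|\pi(f(x))-\pi(f(y))|=\lambda|\pi(x)-\pi(y)|$$
whenever $x$ and $y$ lie in one lap.

Let $F$ be bimodal with entropy $\log\lambda>0$. Regard $\pi$ as a function of $u\in[-\infty,\infty]$. It is not constant on $\mathsf M$, since otherwise $\pi(\infty)-\pi(-\infty)$ would equal $\lambda$ times itself. After an affine change of $\pi$ we may assume that $\pi(c)-\pi(-c)=1$ and that $\pi\circ F=-\lambda\pi$ on $\mathsf M$. Put $\ell=-\pi(-c)$. By continuity,
$$
\pi\circ F=\begin{cases}\lambda(\pi+2\ell)&\text{on }\mathsf L,\\ -\lambda\pi&\text{on }\mathsf M,\\ \lambda(\pi+2\ell-2)&\text{on }\mathsf R.\end{cases}\tag{3}
$$

**Lemma 5.1.** *In this situation the following hold.*

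i) *Both $\ell$ and $1-\ell$ are at least $\frac{\lambda-1}{\lambda+1}$. If $\lambda\ge5/3$, then $\ell\in[1/4,3/4]$ and $|\pi|\le4$.*

ii) *Let $k\ge2$. Suppose that $F(c)\in\mathsf L$, that $F(-c)\in\mathsf R$, and that $F^j(c)$ and $F^j(-c)$ share an outer lap for $2\le j<k$. Then*
$$
\pi(F^k(c))-\pi(F^k(-c))=\lambda^{k-1}(2-\lambda).\tag{4}
$$
*Moreover, $F^2(c)-F^2(-c)\ge2c$.*

*Proof.* The points $\pm\infty$ are fixed, so (3) gives
$$\pi(-\infty)=-\frac{2\lambda\ell}{\lambda-1},\qquad \pi(\infty)=\frac{2\lambda(1-\ell)}{\lambda-1}.$$
The values $\pi(F(c))=-\lambda(1-\ell)$ and $\pi(F(-c))=\lambda\ell$ lie between these two numbers. This gives (i).

One more application of (3) gives (4) for $k=2$, and every further step multiplies the difference by $\lambda$. Finally, by (2),
$$F^2(c)-F^2(-c)=2c+2\tau(ac)-\tau(a|F(c)|)-\tau(a|F(-c)|)\ge2c.\qquad∎$$

**Theorem 5.2.**

i) *If $F$ is bimodal, then $h(a,b)\le\log2$. In particular, if $\Psi'''<0$, then $h(a,b)\le\log2$ for all $a$ and $b$.*

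ii) *If the regularizer is tame, then $\lim_{a\to\infty}h(a,b)=H(b)$ for every $b$. If moreover $b$ is rational, then $h(a,b)=H(b)$ for all large $a$.*

*Proof.* (i) Suppose that $\lambda>2$. By Lemma 5.1(i), $\ell>1/(\lambda+1)$. Hence $\pi(F(-c))=\lambda\ell>1-\ell=\pi(c)$, and so $F(-c)\in\mathsf R$. In the same way $F(c)\in\mathsf L$. Lemma 5.1(ii) with $k=2$ now gives $\lambda(2-\lambda)\ge0$, a contradiction.

(ii) For irrational $b$, combine (i) with Lemma 3.1 and Theorem 4.2. Let $b=p/q$ in lowest terms, and let $a$ be large. By Theorem 4.2 we need only the upper bound, so we may assume that $\lambda>1$. By Lemma 3.2, $F^q(c)>c$ and $F^q(-c)<-c$, and (4) holds with $k=q$. Therefore $\lambda^{q-1}(2-\lambda)\ge1$. This is equivalent to $\sum_{j=1}^{q-1}\lambda^{-j}\ge1$, that is, to $\lambda\le\lambda_{q-1}$. ∎

Thus in a routing game with large demand all tame regularizers produce asymptotically the same entropy. This entropy is determined by the arithmetic of the costs, and it is discontinuous at every rational $b$.

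## 6. Entropy is not monotone in the demand

The mechanism is as follows. Suppose that the orbit of $c$ passes just to the left of $-c$. From then on it trails the orbit of $-c$, and it inherits the direction in which that orbit moves as $a$ grows. For $-c$ this direction creates orbits, but for $c$ it destroys them. If the itinerary of $-c$ is frozen at that moment, the entropy falls.

### 6.1. Comparing two maps

A point $u$ *follows* a word $w_0\dots w_{T-1}$ in the letters $\mathsf L,\mathsf M,\mathsf R$ if $F^k(u)\in w_k$ for all $k<T$. The *sign* of a word is $-1$ raised to the number of its letters $\mathsf M$.

**Lemma 6.1.** *Let $F,\tilde F$ be bimodal maps of the form (1), with turning points $\pm c$, $\pm\tilde c$ and entropies at least $\log(5/3)$. Let $w^+$ be a word of length $T$ and sign $s$, and let $w^-$ be a word of length $T+8$. Assume that they begin with $\mathsf{RL}v$ and $\mathsf{LR}v$ respectively, for some $v\in\{\mathsf L,\mathsf R\}^{18}$. Suppose that, for both maps, the right turning point follows $w^+$ and the left one follows $w^-$. If*
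$$sF^T(c)\le-c\qquad\text{and}\qquad s\tilde F^T(\tilde c)\ge\tilde c,$$
*then $h(\tilde F)<h(F)$.*

*Proof.* Put $z=1/\lambda$. By Lemma 5.1 and Theorem 5.2, both $(z,\ell)$ and $(\tilde z,\tilde\ell)$ lie in the rectangle $[1/2,3/5]\times[1/4,3/4]$.

Let $\chi(\mathsf L)=2\ell$, $\chi(\mathsf M)=0$ and $\chi(\mathsf R)=2\ell-2$. Let $s_k^\pm$ be the sign of the first $k$ letters of $w^\pm$. Define the polynomials
$$
G^+(z,\ell)=1-\ell+\sum_{k<T}s_k^+z^k\chi(w^+_k),\qquad G^-(z,\ell)=-\ell+\sum_{k<T+8}s^-_kz^k\chi(w^-_k).
$$
Iterating (3), we get
$$G^+(z,\ell)=sz^T\pi(F^T(c)),\qquad |G^-(z,\ell)|=z^{T+8}|\pi(F^{T+8}(-c))|,$$
and similarly for $\tilde F$.

Let $\Delta$ denote the value at $(\tilde z,\tilde\ell)$ minus the value at $(z,\ell)$. By the assumptions and Lemma 5.1(i),
$$
\Delta G^+\ge\tfrac14(z^T+\tilde z^T),\qquad |\Delta G^-|\le4(3/5)^8(z^T+\tilde z^T).
$$
Therefore $\Delta G^+>2|\Delta G^-|$.

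On the rectangle we have $\partial_\ell G^-\ge1$ and $|\partial_zG^-|\le2/(1-z)^2<13$. Hence
$$|\Delta\ell|\le|\Delta G^-|+13|\Delta z|.$$
The form of the first 20 letters gives $G^+-G^-=2z-1+E$, where $E$ contains only terms with $k\ge20$. Both partial derivatives of $E$ are at most $4\sum_{k\ge20}k(3/5)^{k-1}<1/14$ in absolute value. Thus
$$
|\Delta G^+-\Delta G^--2\Delta z|\le\tfrac1{14}(|\Delta z|+|\Delta\ell|)\le|\Delta z|+|\Delta G^-|.
$$
It follows that $2\Delta z+|\Delta z|\ge\Delta G^+-2|\Delta G^-|>0$. So $\tilde z>z$, that is, $\tilde\lambda<\lambda$. ∎

### 6.2. Tame regularizers and generic games

**Theorem 6.2.** *For every tame regularizer, the entropy falls infinitely often for a residual set of $b\in(0,1)$.*

*Proof.* Fix $A$, and fix $p/q\in(0,1)$ in lowest terms with $q>20$. We will find open intervals $B$, arbitrarily close to $p/q$, such that for every $b\in B$ there are $A<a^-<a^+$ with $h(a^+,b)<h(a^-,b)$. The set of such $b$ then contains a dense open set. Intersecting over $A\in\mathbb N$ proves the theorem.

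We work with $|b-p/q|\le1/(4q^2)$ and large $a$. By Lemma 4.1 with $m=3$, the entropy exceeds $\log(5/3)$. By Lemma 3.2, the turning points follow words that begin as in Lemma 6.1.

Since $au_*$ is bounded, $u_*=o(c)$. Also $F(\mathsf M)$ contains $\mathsf M$ in its interior. If both $u$ and $F(u)$ lie in $\mathsf M$, then $x=\tau(-au)$ is within $2c$ of $b$, and so $F'(u)\le-2$ by (1). Therefore $\psi=(F|_{\mathsf M})^{-1}$ maps $\mathsf M$ into its interior. It reverses orientation, contracts by a factor of at least 2, and fixes $u_*$.

*Step 1: the left turning point lands on the equilibrium.* Let $Y(a,b)=F^q(-c)-u_*$. Write $u_j=F^j(-c)$ and $d_j=F'(u_j)$. Then $d_0=0$, and $d_j\to1$ for $0<j<q$. By (1), $\partial_bF=1$ and $a\,\partial_aF(u)=-u(1-F'(u))$. The chain rule and Lemma 3.1(ii) give
$$
\partial_bY=q+o(1),\qquad a\,\partial_aY=u_*-\sum_{j<q}u_j(1-d_j)\,d_{j+1}\cdots d_{q-1}=c+o(c).
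$$
So both partial derivatives are positive.

By Lemma 3.2(ii), $Y<0$ for $b=p/q$ and $Y>0$ for $b=p/q+1/(4q^2)$. Hence $Y$ vanishes on a continuous curve $b=\beta(a)$. On this curve
$$\mu:=qb-p=c+\tau(ac)+o(c).$$
In particular, $\beta(a)\to p/q$.

*Step 2: the right turning point lands on the left one.* We stay on the curve $b=\beta(a)$. Choose $0<q'<q$ with $q'p\equiv-1\pmod q$, and let $D=[F^{q'}(c),-c]$. As $a\to\infty$, this interval converges to $[-1/q,0]$.

We claim that $F^j(D)$ lies in the interior of an outer lap for $0<j<q$. If the earlier images lie in outer laps, then by (2) the interval $F^j(D)$ converges to $[i/q,(i+1)/q]$, where $i\equiv jp-1\pmod q$. This limit contains $0$ only when $j=q-q'$. In that case the left endpoint of $F^j(D)$ is $F^q(c)$, which exceeds $c$ by Lemma 3.2(ii). The claim follows by induction.

Exactly $p$ of the intervals $D,\dots,F^{q-1}(D)$ lie in $\mathsf R$. So for $u\in D$,
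$$F^q(u)-u=\mu+\sum_{j<q}\kappa(F^j(u)).$$
The term with $j=0$ is at least $-\tau(ac)$. The term with $j=q-q'$ is positive and at most $\tau(ac)$. All the others are $o(c)$. Hence $c/2\le F^q(u)-u=o(1)$.

Put $v_i=F^{q'+iq}(c)$, and let $i(a)$ be the first index with $v_i\ge-c$. By the last estimate, $i(a)$ is finite and tends to infinity with $a$. Fix a large $a_1>A$. The set $\{a\ge a_1:i(a)\le i(a_1)\}$ is closed and bounded. Let $a_0$ be its maximum.

For $a>a_0$ we have $v_i<-c$ for all $i\le i(a_1)$. By continuity, $v_{i(a_0)}=-c$ at $a_0$. Put
$$b_0=\beta(a_0),\qquad n=q'+i(a_0)q,\qquad X(a,b)=F^n(c)+c.$$
Then $X(a_0,b_0)=0$, and $X(a,\beta(a))<0$ for $a>a_0$. At $(a_0,b_0)$ we also have $F^k(c)\notin\mathsf M$ for $0<k<n$.

*Step 3: the right turning point lands on the equilibrium.* Let
$$Z(a,b)=F^{n+q}(c)-u_*=F^q(-c+X)-u_*.$$
Since $(F^q)'(-c)=0$, we have $Z=0$ and $\nabla Z=\nabla Y$ at $(a_0,b_0)$. We restrict attention to a small neighborhood of this point, in which the following hold.

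- Both partial derivatives of $Z$ are positive.
- Each $F^k(c)$ with $0<k<n+q$ and $k\ne n$ stays in a fixed outer lap.
- $Z\le Y$, with equality only if $X=0$. This is because $F$ has a strict local maximum at $-c$ and $F^{q-1}$ increases near $F(-c)$.

The function $Z$ vanishes on a continuous curve $b=\gamma(a)$ through $(a_0,b_0)$. Let $a>a_0$ be close to $a_0$. At $(a,\beta(a))$ we have $X<0$, and so $Z<Y=0$. Hence $\gamma(a)>\beta(a)$.

On the segment from $(a,\beta(a))$ to $(a,\gamma(a))$ we have $Z\le0\le Y$, and the two never vanish together. So $X$ does not vanish on this segment. We conclude that
$$X<0\quad\text{and}\quad Y>0\quad\text{at }(a,\gamma(a)).$$

*Step 4: freezing the left turning point.* We move along $b=\gamma(a)$. Fix $a_3>a_0$ close to $a_0$. There $F^q(-c)>u_*$, so $F^q(-c)>\psi^j(-c)$ for some large odd $j$. At $a_0$ we have instead $F^q(-c)=u_*<\psi^j(-c)$. Let $a_2\in(a_0,a_3)$ be the first parameter with $F^q(-c)=\psi^j(-c)$.

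At this parameter $-c$ is a fixed point of $g=F^{q+j}$, with $g'(-c)=0$. The other points of its orbit lie in the interiors of laps. Put $\xi=g(-c)+c$ and $V=[-c-\eta,-c+\eta]$, where $\eta<c$ is small. For all parameters near $(a_2,\gamma(a_2))$:

- $|g'|\le1/3$ on $V$, and $|\xi|<\eta/2$;
- each $F^k(V)$ with $0<k<q+j$ lies in a fixed lap.

If $\xi\ne0$, the interval with endpoints $-c+\xi/2$ and $-c+3\xi/2$ contains $g(-c)$, and $g$ maps it into itself. So the whole itinerary of $-c$ is determined by the sign of $\xi$.

By the choice of $a_2$, we have $\xi\ne0$ at $(a_4,\gamma(a_4))$ for $a_4<a_2$ close to $a_2$. This point therefore has a neighborhood $U$ in which $-c$ follows one fixed infinite word, $X<0$, and $\partial_aZ>0$.

*Step 5: the entropy falls.* Choose $a'<a_4<a''$, an open interval $B\ni\gamma(a_4)$ and $\eta'>0$ such that $[a',a'']\times B\subset U$ and
$$Z(a',b)<-\eta',\qquad Z(a'',b)>\eta'\qquad\text{for all }b\in B.$$
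For a large even $m$ we have, throughout this rectangle,
$$u_*-\eta'<\psi^m(-c)<u_*<\psi^m(c)<u_*+\eta'.$$

Fix $b\in B$. By the intermediate value theorem there are $a^-<a^+$ in $[a',a'']$, on opposite sides of the zero of $Z(\cdot,b)$, such that
$$F^{n+q}(c)=\psi^m(-c)\ \text{ at }a^-,\qquad F^{n+q}(c)=\psi^m(c)\ \text{ at }a^+.$$
Put $T=n+q+m$. At both parameters $c$ follows the same word of length $T$. It consists of $n+q$ outer laps followed by $\mathsf M^m$, so its sign is $+1$. Moreover, $F^T(c)=-c$ at $a^-$ and $F^T(c)=c$ at $a^+$. Lemma 6.1 gives $h(a^+,b)<h(a^-,b)$.

Since $a_1$ can be arbitrarily large, $B$ can be arbitrarily close to $p/q$. ∎

### 6.3. Multiplicative Weights Update and almost every game

A residual set may have measure zero. For MWU we can locate the falls from the continued fraction of $b$.

**Theorem 6.3.** *For MWU, the entropy falls infinitely often for Lebesgue almost every $b\in(0,1)$.*

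*Proof.* We use standard facts about continued fractions [11, Chapter 3]. Let $b=[0;e_1,e_2,\dots]$, with convergents $p_k/q_k$. The square of the Gauss map is ergodic. So for almost every $b$, and every $D$, there are infinitely many odd $k$ with
$$(e_{k+1},e_{k+2},e_{k+3},e_{k+4})=(D,1,4,D).$$
For each $D$ choose such a $k$ with $\log q_k>D+1$, and put
$$P=p_k,\qquad Q=q_k,\qquad n=q_{k+1},\qquad \delta=P-Qb,\qquad \delta'=nb-p_{k+1}.$$
Then $\delta,\delta'>0$, and $\|jb\|\ge\delta$ for $0<j<n$. All limits below are taken as $D\to\infty$. We have
$$
n/Q\to\infty,\qquad n/Q\le\log Q,\qquad n\delta\to1,\qquad \delta'/\delta\to4/5.
$$

The function
$$\omega(t)=\frac{4\,e^{1-t-e^{-t}}}{5e^{-t}-1}$$
equals 1 at $t=0$ and tends to infinity as $t\to\log5$. Fix $t_*\in(0,\log5)$ with $\omega(t_*)=3/2$, and fix a compact neighborhood $I\subset(0,\log5)$ of $t_*$.

Write $\Lambda=\log a$. On $a>2/\delta$ we use the increasing parameter
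$$t=a\delta-2\Lambda-1,$$
and we restrict it to $I$. All estimates are uniform in $t\in I$. In this range
$$a\delta\sim2\Lambda,\qquad Q=a^{1+o(1)},\qquad \Lambda/a=o(1/Q).$$
For MWU we have $\tau(y)=1/(1+e^y)$. Hence $ac=\Lambda+O(1/a)$, and $a\tau(\Lambda+y)=e^{-y}+O(1/a)$ for bounded $y$.

*Step 1: the first passage through $\mathsf M$.* Let $\zeta_j\in(b-1,b]$ be congruent to $jb$. Then $\zeta_Q=-\delta$ and $\zeta_n=\delta'$. For $0<j<n$ the points $\zeta_j$ are $\delta$-separated. They are also at distance at least $\delta$ from $0$ and from $\zeta_n$, so they avoid $(-\delta,\delta+\delta')$. For $0<j<Q$ they avoid $(-2\delta,0)$ as well.

Suppose that $au=-\Lambda+O(1)$. We claim that
$$
F^j(u)=u+\kappa(u)+\zeta_j+O(a^{-2}),\qquad 1\le j\le n.\tag{5}
$$
Indeed, suppose that the error is at most $1/a$ up to some time smaller than $n$. Up to that time each $aF^j(u)$ has the sign of $\zeta_j$ and modulus at least $2.5\Lambda$, and these numbers are $\Lambda$-separated. So the terms $|\kappa(F^j(u))|$ sum to at most $4e^{-2.5\Lambda}\le a^{-2}$. By (2), the induction continues.

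The same argument applies to $u=c$ for $j\le Q$, with $\zeta_1$ replaced by $b-1$. It gives
$$aF^Q(c)=\Lambda+1-a\delta+O(1/a)=-\Lambda-t+O(1/a).$$
In particular, $F^Q(c)\in\mathsf L$. Applying (5) to $-c$ and to $F^Q(c)$, we obtain
$$
aF^n(-c)=y_-+O(1/a),\qquad aF^{n+Q}(c)=y_++O(1/a),
$$
where
$$y_-=a\delta'-\Lambda-1,\qquad y_+=y_-+1-t-e^{-t}.$$

Since $y_\pm=(3/5+o(1))\Lambda$, both points lie in $(0,c)\subset\mathsf M$. Before these times the two orbits visit outer laps, in an order that does not depend on $t$. Their words begin as in Lemma 6.1.

Put $W_\pm(t)=Qe^{-y_\pm}=a^{2/5+o(1)}$. Since $W_\pm\cdot(e^{-y_\pm}+1/a)\to0$, one more step of (2) gives
$$
F^{n+1}(-c)=\frac{P-Q+W_-+o(1)}Q,\qquad F^{n+Q+1}(c)=\frac{P-Q+W_++o(1)}Q.\tag{6}
$$

*Step 2: the choice of two demands.* We have
$$\frac{dy_-}{dt}=\frac{a\delta'-1}{a\delta-2}\to\frac45,\qquad \frac{dy_+}{dt}\to e^{-t}-\frac15>0.$$
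Hence $W_+'\to-\infty$ and $W_-'/W_+'\to\omega$, uniformly on $I$.

Choose $t_1<t_2$, both tending to $t_*$, at which $W_+$ takes consecutive integer values. By Cauchy's mean value theorem, $W_-(t_1)-W_-(t_2)\to3/2$. So one of these two points, call it $t_0$, satisfies $\|W_-(t_0)\|\ge1/5$.

Let $i=W_+(t_0)$, an integer with $0<i<Q$. Define $t^-<t_0<t^+$ by
$$W_+(t^-)=i+\tfrac1{20},\qquad W_+(t^+)=i-\tfrac1{20}.$$
Then $|W_-(t^\pm)-W_-(t_0)|\to3/40$. So both numbers $W_-(t^\pm)$ lie between the same two consecutive integers, at distance at least $1/9$ from them. Let $a^-<a^+$ be the corresponding demands.

*Step 3: the next $3Q$ iterates.* If $u=\xi+o(1/Q)$ and $\|Q\xi\|\ge1/20$, then
$$F^j(u)=\rho_{P/Q}^j(\xi)+o(1/Q)\qquad\text{for }j\le3Q.$$
This follows from (2) by induction, because $|\rho^j_{P/Q}(\xi)|\ge1/(20Q)$ and
$$3Q\big(|b-P/Q|+\tau(a/(40Q))\big)=o(1/Q).$$
Since $c=o(1/Q)$, all these iterates lie in outer laps.

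We apply this to the points in (6). The map $\rho_{P/Q}$ sends each component of $\mathbb R\setminus\frac1Q\mathbb Z$ onto another one. So $-c$ follows the same word of length $n+3Q$ at $a^-$ and at $a^+$.

The $\rho_{P/Q}$-orbit of $(P-Q+i)/Q$ first reaches $0$ after some $j_0<Q$ steps. Put $T=n+Q+1+j_0$, so that $T+8\le n+3Q$. At both parameters $c$ follows the same word of length $T$. This word has exactly one letter $\mathsf M$, so its sign is $-1$. Finally,
$$F^T(c)=\frac{1+o(1)}{20Q}>c\ \text{ at }a^-,\qquad F^T(c)=-\frac{1+o(1)}{20Q}<-c\ \text{ at }a^+.$$
Both entropies exceed $\log(5/3)$ by Theorem 4.2. Lemma 6.1 gives $h(a^+,b)<h(a^-,b)$, and $a^-\to\infty$ as $D\to\infty$. ∎

So for almost every pair of linear costs there is no level of demand beyond which adding agents always makes MWU at least as chaotic as before.

## 7. Entropy can fall in every asymmetric game

For a tame regularizer and rational $b$, the entropy is eventually constant by Theorem 5.2. A much steeper barrier removes these exceptions. Let $\phi'(x)=-e^{1/x^2}$ and $R(x,y)=\phi(x)+\phi(y)$. This regularizer belongs to $\mathbf{SSC}$, and
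$$\Psi(x)=e^{1/x^2}-e^{1/(1-x)^2}.$$
It satisfies $\Psi'''<0$, the condition under which [1, Theorem 6.2] shows that a stable equilibrium is globally attracting.

**Theorem 7.1.** *For this regularizer and every $b\neq1/2$, we have $h(a,b)\to\log2$ as $a\to\infty$, and the entropy falls infinitely often.*

*Proof.* By symmetry we may assume that $b>1/2$. Put $\theta=(\log a)^{-1/2}$. As $y\to\infty$,
$$\tau(y)=(\log y)^{-1/2}+O(1/y),\qquad y|\tau'(y)|\sim\tfrac12(\log y)^{-3/2}.$$
For large $a$ the map $F$ is bimodal, with $ac\to\infty$ and $c=ac|\tau'(ac)|$. It follows that $\log(ac)\sim\log a$ and $c\sim\theta^3/2$. Consequently, for $c\le|u|\le2$,
$$
\tau(a|u|)=\theta+O\big(\theta^3\log(1/\theta)\big),\qquad 1-F'(u)=O(\theta^3/|u|).\tag{7}
$$
By (2), in the coordinate $u/(1-2\theta)$ the map $F$ differs on this set by at most $\theta^{5/2}$ from $\rho_{b_a}$, where
$$b_a=b+(2b-1)\frac{\theta}{1-2\theta}.$$
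The number $b_a$ decreases to $b$ as $a$ grows.

For each fixed $k\ge1$ and large $a$, the distance $\|kb_a\|$ is at least a positive constant times $\theta$. So Lemma 4.1 applies with $\eta=\theta^{5/2}$ and any fixed $m$. Together with Theorem 5.2(i), this gives $h(a,b)\to\log2$.

Now let $Q$ be a large prime, and let $1/Q\le P/Q-b\le16/Q$. Consider the interval of those $a$ for which $|b_a-P/Q|\le1/(4Q^2)$. On it $\theta$ is of order $1/Q$. So the errors accumulated in $Q$ steps total $O(Q\theta^{5/2})=o(1/Q)$.

As in Lemma 3.2, it follows that $|F^j(\pm c)|\ge1/(2Q)$ for $0<j<Q$, and that Lemma 5.1(ii) applies with $k=Q$. At the two ends of the parameter interval, $F^Q(c)=\pm(1+o(1))/(4Q)$. Hence $F^Q(c)=c$ for some $a$ in the interval.

For this $a$, Lemma 5.1(ii) and (7) give
$$F^Q(c)-F^Q(-c)\ge2c\,\big(1-O(Q^{-2})\big)^Q\ge\tfrac32c.$$
So $F^Q(-c)\le-c/2<u_*$. Since $u_*$ is a fixed point in $\mathsf M$, (3) gives $\pi(u_*)=0$. By (4) and Lemma 5.1(i), the entropy $\log\lambda$ at this parameter satisfies
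$$
\tfrac14\le\lambda^{Q-1}(2-\lambda)\le8.\tag{8}
$$

We apply this twice. Take large primes $Q$ and $Q'$ with $2Q<Q'<4Q$, and fractions with
$$P/Q-b\in(1/Q,2/Q],\qquad P'/Q'-b\in(3/Q,4/Q].$$
Let $a,a'$ be the resulting parameters, and $\log\lambda,\log\lambda'$ the entropies. Since $b_{a'}>b_a$, we have $a'<a$. If $\lambda'\le\lambda$, then (8) gives
$$8\ge(\lambda')^{Q'-1}(2-\lambda')\ge(5/3)^{2Q}(2-\lambda)\ge\tfrac14(25/18)^Q,$$
which is false for large $Q$. So $h(a,b)<h(a',b)$, and $a'\to\infty$ as $Q\to\infty$. ∎

## 8. Conclusion

The chaos theorem of [1] has a sharp quantitative form. At large demand every regularizer from $\mathbf{SSC}$ produces, in the limit, entropy at least $H(b)$, and every tame regularizer produces exactly this value. The theorem has no monotone form. For the standard regularizers the entropy falls at arbitrarily large demands in a residual set of games, and for MWU it does so in almost every game.

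These results concern topological entropy and say nothing about Lebesgue typical orbits. The falls that we exhibit are small, since both entropies approach $\log2$. We also do not decide whether the entropy falls in the particular windows plotted in [1]. It remains open whether Theorem 6.3 holds for every irrational $b$, and whether it extends to all tame regularizers.

## Appendix A. The standard regularizers are tame

The table lists the regularizers of [1, Table 1], with $\alpha\in(0,1)$.

| regularizer | $\Psi(x)$ | $\lim_{x\to0^+}\left(-x\Psi'(x)/\Psi(x)\right)$ |
|---|---|---|
| Shannon | $\log\frac{1-x}x$ | $0$ |
| Havrda–Charvát–Tsallis | $\frac\alpha{1-\alpha}\left(x^{\alpha-1}-(1-x)^{\alpha-1}\right)$ | $1-\alpha$ |
| Rényi | $\frac\alpha{1-\alpha}\cdot\frac{x^{\alpha-1}-(1-x)^{\alpha-1}}{x^\alpha+(1-x)^\alpha}$ | $1-\alpha$ |
| log-barrier | $\frac1x-\frac1{1-x}$ | $1$ |

For the Shannon regularizer, $\Psi''(x)=x^{-2}-(1-x)^{-2}>0$ on $(0,1/2)$.

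In the other three cases $\Psi(x)=Cx^{-\nu}(1+g)$, where $C>0$ and $\nu$ is the number in the last column. Here $g$ is an analytic function of finitely many positive powers of $x$, and it vanishes at $x=0$. Hence $g$, $xg'$ and $x^2g''$ all tend to $0$. This gives the stated limits, and it gives $\Psi''(x)\sim C\nu(\nu+1)x^{-\nu-2}>0$. Thus all four families satisfy Definition 2.1.
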